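# Worst-case rates of a switched DY-type conjugate gradient method with exact line search for monotone equations with symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DY-type direction of Aji et al. has two safeguards. A switch with threshold $\mu>1$ discards the conjugate term, and weights $\theta_k$ mix the Dai–Yuan parameter with a modified conjugate descent parameter. We ask how much conjugate gradient acceleration survives them. We use an exact line search, omit the spectral factor and the projection, and allow every $\mu>0$. For $\theta_k=0$ and symmetric positive definite linear systems with condition number $\kappa\to\infty$, we find the exact worst-case speed-up over steepest descent for every $\mu$. It equals $1$ for $\mu>1$, jumps to $2$ at $\mu=1$, and is asymptotic to $\sqrt2/\mu$ as $\mu\to0$. We then treat convergent runs on nonlinear equations whose Jacobian at the solution is symmetric positive definite, with a Hölder remainder. Let $\theta_k\to0$ and $\mu<2\sqrt\kappa/(\kappa-1)$. If $\sum\theta_k=\infty$, the asymptotic convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, although restarts eventually cease. If $\sum\theta_k<\infty$, the worst-case factor is exactly $(1+\mu^2)^{-1/2}$, which is worse than that of steepest descent.

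**Keywords:** nonlinear monotone equations; conjugate gradient method; restart criterion; worst-case rate

**Mathematics Subject Classification:** 65F10, 65H10, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. We are concerned with the equation
$$F(x)=0.\tag{1.1}$$
For large $n$, conjugate gradient directions are popular because they need no Jacobian and little storage. They are usually safeguarded and then combined with the hyperplane projection of Solodov and Svaiter [2].

Write $F_k=F(x_k)$ and $Y_{k-1}=F_k-F_{k-1}$. The MDY algorithm of Aji et al. [1] drops its conjugate term whenever
$$Y_{k-1}^Td_{k-1}\le\mu\|F_k\|\|d_{k-1}\|,\tag{1.2}$$
where $\mu>1$. Otherwise it gives weight $1-\theta_k$ to the Dai–Yuan (DY) parameter [3] and weight $\theta_k$ to a modified conjugate descent (CD) parameter. One experiment in [1] uses $\theta_k=1/(k+1)$ and the other uses $\theta_k=1/(k+1)^2$. It is natural to ask whether the boundary $\mu=1$, and the difference between these two sequences, affect the speed that the direction can deliver.

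With an exact line search, (1.2) is a test on the angle between the DY direction and $-F_k$. Shanno [4] used an angle test to obtain global convergence, and Chan–Renous-Legoubin and Royer [5] used related restarts to obtain complexity bounds. De Klerk et al. [6] and Das Gupta et al. [7] turned angle bounds into global linear rates for strongly convex functions. Those rates are slower than that of steepest descent and deteriorate as the permitted angle grows. Restarts with a fixed period on quadratics were studied by Forsythe [8] and recently by Colbrook et al. [9]. In (1.2) the period is chosen by the iterates.

For nonlinear problems, restarting every $n$ steps gives $n$-step quadratic convergence [10]. Without restarts, Crowder and Wolfe [11] and Powell [12] showed that an error inherited from early iterations can persist, even on a quadratic. The Fletcher–Reeves method can then be arbitrarily slow on a perfectly conditioned quadratic [13]. Shrinking its parameter preserves global convergence [14], but that result gives no rate.

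The contributions of this paper, which to our knowledge are new, are the following.

- For $\theta_k=0$ and symmetric positive definite linear systems, we determine the limiting worst-case speed-up over steepest descent for every $\mu>0$. It is discontinuous at $\mu=1$.
- For convergent runs on nonlinear systems satisfying Assumptions 1 and 2 below, the same upper bound on the convergence factor holds if $\theta_k\to0$ and $\sum\theta_k=\infty$.
- In that setting, with $\theta_k\to0$ and $\mu<2\sqrt\kappa/(\kappa-1)$, the classical conjugate gradient factor is guaranteed if and only if $\sum\theta_k=\infty$.

All results use an exact line search and no projection. They describe the switch and the weights of [1], and are not rates for the complete MDY algorithm.

Section 2 states the algorithm and proves the upper bounds. Section 3 solves three test problems that give the lower bounds. Section 4 applies the results to the parameters of [1], and Section 5 concludes.

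## 2. Algorithm: Motivation and convergence results

**Definition 2.1.** The *convergence factor* of a run is $\varrho=\limsup_k\|F_k\|^{1/k}$, with $\varrho=0$ if the run terminates. Put $h=(1+\mu^{-2})/2$ and
$$S=S(\mu)=\begin{cases}1,&\mu>1,\\ 2,&1/\sqrt3\le\mu\le1,\\ \dfrac{h}{h-1}\displaystyle\min_{m=2,3,\dots}\Big(m+\frac hm-2\Big),&\mu\le1/\sqrt3.\end{cases}$$
For $\kappa>1$, put $\Gamma=4S/(\kappa+24S\sqrt\kappa)$.

We make two assumptions.

- (*Assumption 1*) $F$ is strongly monotone and Lipschitz continuous, with zero $x^*$.
- (*Assumption 2*) $F(x)=A(x-x^*)+O(\|x-x^*\|^{1+\sigma})$ near $x^*$, where $\sigma>0$ and $A$ is symmetric positive definite with $\lambda_{\max}/\lambda_{\min}\le\kappa$.

On a linear system, the DY directions are conjugate when the line search is exact and the coefficient of $-F_k$ is one. We therefore set the spectral factor of [1] to one. We also omit the projection, because after an exact search its hyperplane contains $x_k$.

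**Algorithm 2.2.**

**Step 0.** Choose $x_0$, $\mu>0$, $\gamma>0$ and weights $\theta_k\in[0,1]$. Set $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** If $k=0$ or (1.2) holds, set $d_k=-F_k$. The latter event is called a *restart*. Otherwise set
$$d_k=-F_k+\Big[(1-\theta_k)\frac{\|F_k\|^2}{Y_{k-1}^Td_{k-1}}+\theta_k\frac{\|F_k\|^2}{\max\{-F_k^Td_{k-1},\gamma\|d_{k-1}\|\}}\Big]d_{k-1}.$$

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ solves $F(x_k+\alpha_kd_k)^Td_k=0$. Increase $k$ and return to Step 1.

**Remark 2.3.** By induction $F_k^Td_k=-\|F_k\|^2$, so $\alpha_k$ exists and is unique. Put $p_k=d_k/\|F_k\|^2$ and $\tau_k=\|F_k\|\|p_{k-1}\|$. Then $F_k^Tp_k=-1$, $F_{k+1}^Tp_k=0$, and
$$p_k=c_kp_{k-1}-\frac{F_k}{\|F_k\|^2},\qquad c_k=\begin{cases}0,&\tau_k\ge1/\mu\quad\text{(restart)},\\ 1-\theta_k+\dfrac{\theta_k}{\gamma\|p_{k-1}\|},&\tau_k<1/\mu.\end{cases}\tag{2.1}$$
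The angle $\varphi_k$ between $d_k$ and $-F_k$ satisfies $\tan\varphi_k=c_k\tau_k$. Thus $\mu=1$ corresponds to a DY angle of $45^\circ$.

A run is *convergent* if it terminates or $x_k\to x^*$. If $F=\nabla f$, every run is convergent. Indeed, $f(x_k)$ decreases, so $F_k$ and $c_k$ are bounded and $\varphi_k$ stays away from $90^\circ$.

We begin with $F(x)=A(x-x^*)$, scaled so that the spectrum of $A$ lies in $[1/\kappa,1]$. Write
$$E(x)=\|x-x^*\|_A^2,\quad E_k=E(x_k),\quad a_k=\|F_k\|^2,\quad s_k=x_{k+1}-x_k,$$
and $R_k=E_k-E_{k+1}=\|s_k\|_A^2$.

A *cycle* is a run of the linear conjugate gradient method that begins with a steepest descent step. We use the following facts [15, Chapters 3 and 5]. In a cycle starting at $x_0$, the residuals are orthogonal and span the successive Krylov spaces, and the steps are $A$-orthogonal. Moreover, $x_m$ minimizes $E$ over $x_0+\operatorname{span}\{F_0,\dots,F_{m-1}\}$, and
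$$E_m\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2m}E_0.\tag{2.2}$$
By Kantorovich's inequality, a steepest descent step multiplies $E$ by at most $(\kappa-1)^2/(\kappa+1)^2$. By the same inequality, the tangent of the angle between $g$ and $A^{-1}g$ is at most $(\kappa-1)/(2\sqrt\kappa)$.

Within a cycle $p_j=-\sum_{i\le j}F_i/a_i$, so $\tau_m\ge1/\mu$ is equivalent to
$$a_m\sum_{j=0}^m\frac1{a_j}\ge2h.\tag{2.3}$$
An *ideal run* is a succession of cycles with nonzero residuals in which a restart occurs only if (2.3) holds. A cycle ended by a restart is *completed*. For linear $F$ and $\theta_k=0$, Algorithm 2.2 produces an ideal run until it terminates.

**Lemma 2.4.** *Let $x_0,\dots,x_m$ be a cycle with $E_m>0$. Let $w_0,\dots,w_{m-1}\ge0$ and $w_{-1}=w_m=0$. Then*
$$\sum_{j=0}^m\frac1{a_j}\le\frac\kappa{E_m},\qquad \sum_{j=0}^{m-1}w_j^2R_j\ge\sum_{j=0}^m(w_{j-1}+w_j)^2a_j\ge\frac{4E_m}\kappa\Big(\sum_jw_j\Big)^2.$$
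*If the cycle is completed, then $a_m\ge2hE_m/\kappa$.*

*Proof.* Let $y$ be the average of the $x_j$ with weights proportional to $1/a_j$. Then
$$\Big(\sum_j1/a_j\Big)^{-1}=\|F(y)\|^2\ge E(y)/\kappa\ge E_m/\kappa.$$
Together with (2.3), this also gives the last claim. Next apply $\|v\|_A^2\ge\|Av\|^2$ to $v=\sum(-1)^jw_js_j$, using $As_j=F_{j+1}-F_j$. The remaining inequality is Cauchy–Schwarz. □

For $m\ge2$, let $f_m(\xi)=1/\xi+(m-1)^2/(1-\xi)$ on $(0,1)$. This function decreases on $(0,1/m]$ and has minimum $m^2$. For $h\ge2$, the definition of $S$ reads $S=\min_mf_m(1/h)/m$. A minimizing $m$ satisfies $m(m-1)\le h$, and comparison with $m=2$ gives $S\le h^2/(2h-2)$. Hence, for a minimizing $m$,
$$2\le m\le S\le h.\tag{2.4}$$

**Lemma 2.5.** *Let $\mu\le1/\sqrt3$. Every completed cycle $x_0,\dots,x_m$ of an ideal run, other than the first, satisfies $E_0-E_m\ge4SmE_m/\kappa$.*

*Proof.* Put $\varepsilon=E_m/\kappa$. By Lemma 2.4, $a_0,a_m\ge2h\varepsilon$. If $m=1$, the decrease is at least $a_0+a_1\ge4h\varepsilon\ge4S\varepsilon$.

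If $m\ge2$, put $\xi=\varepsilon(1/a_0+1/a_m)\le1/h$. Lemma 2.4 with $w_j=1$ and the Cauchy–Schwarz inequality give
$$E_0-E_m\ge a_0+a_m+4\sum_{0<j<m}a_j\ge4\varepsilon f_m(\xi).$$
For $m\le h$ we have $f_m(\xi)\ge f_m(1/h)\ge mS$. For $m>h$ we have $f_m(\xi)\ge m^2\ge mS$. □

For $\mu$ near one, the switch can force many consecutive steepest descent steps, and these may be slow. The next lemma shows that the preceding cycle compensates for them.

**Lemma 2.6.** *Let $\mu\le1$. Suppose a completed cycle $x_{-m},\dots,x_0$ with $m\ge2$ is followed by $N\ge0$ completed cycles of length one. Then*
$$E_{-m}-E_N\ge\frac{8(m+N)E_N}{\kappa+24},\qquad \ln\frac{E_{-2}}{E_N}\ge\frac{8(N-1)}\kappa.\tag{2.5}$$

*Proof.* Lemma 2.4 covers $N=0$, so let $N\ge1$. By (2.3), $a_0\le\dots\le a_N$. Let $s_N$ be the steepest descent step from $x_N$, and put $t_k=R_{k+1}/R_k$.

For steepest descent steps we have $s_k=-(R_k/a_k)F_k$, $As_k=F_{k+1}-F_k$ and $F_{k+1}^TF_k=0$. Evaluating $s_k^TAs_{k+1}$ in both orders gives
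$$s_k^TAs_{k+1}=-R_{k+1},\qquad F_k^TF_{k+2}=t_ka_k,\qquad s_k^TAs_{k+2}=t_kR_{k+2}\frac{a_k}{a_{k+2}}.$$
In particular $\|s_k+s_{k+1}\|_A^2=R_k(1-t_k)$, so $t_k<1$. Let $W_k$ be the decrease that two conjugate gradient steps started at $x_k$ would achieve. Minimizing $E$ over $x_k+\operatorname{span}\{s_k,s_{k+1}\}$ gives $W_k=R_k/(1-t_k)$.

For $k\le N-2$, take $u=s_k+s_{k+1}$ and $v=s_{k+2}+t_{k+1}s_{k+1}$. Then
$$\|v\|_A^2=R_{k+2}(1-t_{k+1}),\qquad -u^TAv=R_{k+2}\Big(1-t_k\frac{a_k}{a_{k+2}}\Big)\ge R_{k+2}(1-t_k).$$
The Cauchy–Schwarz inequality yields $t_kt_{k+1}(1-t_k)\le1-t_{k+1}$. Therefore
$$W_{k+1}-R_{k+1}=\frac{R_{k+2}}{1-t_{k+1}}\le W_k.\tag{2.6}$$

Put $D=E_{-2}-E_0$. The vector $F_{-2}$ is orthogonal to $F_0$ and $AF_0$, and $F_{-2}^T(x_0-x_{-2})=-D$. By convexity, every $y\in x_0+\operatorname{span}\{F_0,AF_0\}$ satisfies
$$E(y)\ge E_{-2}+2F_{-2}^T(y-x_{-2})=E_0-D.$$
Thus $W_0\le D$. Let $Z_k=D+R_0+\dots+R_{k-1}$. By (2.6), $W_k\le Z_k$ for $k<N$, so
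$$R_{k+1}\le R_k(1-R_k/Z_k),\qquad Z_{k+1}=Z_k+R_k\qquad(0\le k<N).\tag{2.7}$$

*The second inequality in (2.5).* By (2.7), $R_kZ_k$ is nonincreasing. Put $j=N-1$. Lemma 2.4 gives $R_j\ge2a_0\ge4E_0/\kappa$, and hence
$$Z_j^2-D^2\ge2\sum_{k<j}R_kZ_k\ge8jZ_jE_0/\kappa.$$
Now use $\ln(1+c)\ge c-c^2/(2+c)$, $-\ln(1-c)\ge c$ and $Z_j\le E_0+D$ to obtain
$$\ln\frac{E_{-2}}{E_j}\ge\frac1{E_0}\Big(Z_j-\frac{D^2}{2E_0+D}\Big)\ge\frac{Z_j^2-D^2}{E_0Z_j}\ge\frac{8j}\kappa.$$

*The first inequality in (2.5).* Put $\varepsilon=E_N/(\kappa+24)$. If $R_N<4\varepsilon$, then $E_N-R_N>\kappa\varepsilon$, and Lemma 2.4 gives a contradiction. Thus $R_k\ge R_N\ge4\varepsilon$ for $0\le k\le N$.

By (2.7), the ratios $y_k=Z_k/R_k>1$ satisfy
$$y_{k+1}\ge y_k+2+\frac2{y_k-1}.$$
The right side has minimum $3+2\sqrt2$ and increases for $y_k\ge1+\sqrt2$. So $y_1,\dots,y_6$, when defined, are at least $5.82$, $8.23$, $10.5$, $12.71$, $14.88$ and $17$. Since $Z_N\ge4\varepsilon y_N$,
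$$\frac{Z_N}\varepsilon\ge8N+16\ \ (N\ge2),\qquad \frac{Z_N}\varepsilon\ge8N+18\ \ (N\ge3),\qquad \frac{Z_N}\varepsilon\ge8N+20\ \ (N\ge6).\tag{2.8}$$

The first bound also holds for $N=1$. This is clear if $W_0\ge24\varepsilon$. Otherwise, the two-step cycle from $x_0$ ends with $E>\kappa\varepsilon$ and some squared residual $a'$. Lemma 2.4 with weights $(\sqrt2,1)$, together with $a_1\ge a_0$, gives
$$Z_1\ge W_0+R_0\ge2a_0+(1+\sqrt2)^2a_1+a'\ge3.9(a_0+a_1)+a'\ge(2\sqrt{3.9}+1)^2\varepsilon>24\varepsilon.$$

This settles $m=2$. It also settles $m\ge4$, because the first $m-2$ steps decrease $E$ by at least $4(m-2)^2\varepsilon\ge8(m-2)\varepsilon$.

For $m=3$, put $X=R_{-3}$. Lemma 2.4 gives $X\ge4\varepsilon$, $X+D\ge36\varepsilon$ and $16X+D\ge144\varepsilon$. We need $X+Z_N\ge(8N+24)\varepsilon$.

- If $N\le3$, use $X+Z_N\ge(36+4N)\varepsilon$.
- If $N\ge6$, or if $N\in\{4,5\}$ and $X\ge6\varepsilon$, use (2.8).
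- If $N\in\{4,5\}$ and $X<6\varepsilon$, then $D>48\varepsilon$ and $X+Z_N\ge(52+4N)\varepsilon$. □

**Theorem 2.7.** *For every $\mu>0$, every ideal run satisfies $E_k\le\exp(5-\Gamma k)E_0$.*

*Proof.* Call $\ln(E_{\rm start}/E_{\rm end})$ the *gain* of a stretch of steps. Each step is at least as good as a steepest descent step from the same point, so it gains at least $4/\kappa$. This settles $\mu>1$.

Let $\mu\le1$. Then $S\ge2$ and $\Gamma\le1/(6\sqrt\kappa)$. We use two estimates.

(a) By (2.2), a cycle with $m\ge\sqrt\kappa$ gains at least $4m/\sqrt\kappa-\ln4\ge12\Gamma m$. Consequently every cycle gains at least $\Gamma m-1$.

(b) Suppose $l\le3\sqrt\kappa$ steps decrease $E$ by at least $4SlE_{\rm end}/(\kappa+24)$. Then their gain is at least $4Sl/(\kappa+24+4Sl)\ge\Gamma l$.

If $\mu\le1/\sqrt3$, then Lemma 2.5, (a) and (b) show that all cycles but the first and last gain at least $\Gamma$ per step. The total gain is at least $\Gamma k-2$.

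Otherwise $S=2$. Split the run into an initial string of completed one-step cycles, blocks as in Lemma 2.6, and a final cycle. Each step of the initial string decreases $E$ by at least $2a_0\ge2E_0/\kappa$. So the string has at most $\kappa/2\le4/\Gamma$ steps. It remains to show that each block gains at least $\Gamma(m+N)$.

If $m+N\le3\sqrt\kappa$, use (2.5) and (b). If $m+N>3\sqrt\kappa$ and $N<2\sqrt\kappa$, then $m>\sqrt\kappa$ and $m+N\le3m$, so (a) applies. If $N\ge2\sqrt\kappa$, the last $N+2$ steps gain at least $8(N-1)/\kappa\ge\Gamma(N+3)$, which suffices for $m\le3$. For $m\ge4$, the first $m-2$ steps also gain at least $\Gamma(m-2)$, by (a) or by Lemma 2.4 and (b). □

For nonlinear $F$, the residuals are no longer orthogonal, and the last restart may occur far from $x^*$. We measure the inherited error by a conserved quantity. Its form is modelled on the generating function for the integrals of the Neumann system [16].

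For $z\in[0,\lambda_{\min})\cup(\lambda_{\max},\infty)$, write $\langle u,v\rangle_z=u^T(A-zI)^{-1}v$. For a pair $(g,p)$, put
$$P=\langle g,g\rangle_z,\quad B=\langle g,p\rangle_z,\quad Q=\langle Ap,p\rangle_z,\quad b=1-2zB,$$
$$\mathcal I_z(g,p)=B+PQ-zB^2.$$
Note that $b^2-4zPQ=1-4z\mathcal I_z$.

**Lemma 2.8.** *Let $g\ne0$ and $g^Tp=0$. Put $a=\|g\|^2$, $p'=p-g/a$, $R=1/(p'^TAp')$ and $g'=g+RAp'$. Then*
$$\mathcal I_z(g,p)=\mathcal I_z(g,p')=\mathcal I_z(g',p').$$
*Moreover, $B\le\mathcal I_z(g,p)$, and $\mathcal I_z(g,cp)\le c\,\mathcal I_z(g,p)$ for $0\le c\le1$.*

*Proof.* We use $\langle Au,v\rangle_z=u^Tv+z\langle u,v\rangle_z$ and $g^Tp'=-1$. Replacing $p$ by $p'$ fixes $P$ and changes $(b,Q)$ to
$$(b',Q')=(b+2zP/a,\ Q+b/a+zP/a^2).\tag{2.9}$$
Replacing $g$ by $g'$ then fixes $Q'$ and changes $(b',P)$ to
$$(b'-2zRQ',\ P-Rb'+zR^2Q').\tag{2.10}$$
Both changes preserve $b^2-4zPQ$. This proves invariance for $z>0$, and $z=0$ follows by continuity.

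Since $\mathcal I_z(g,cp)=cB+c^2(PQ-zB^2)$, it remains to show that $PQ\ge zB^2$. For $z<\lambda_{\min}$, this follows from $Q\ge z\langle p,p\rangle_z$ and the Cauchy–Schwarz inequality. For $z>\lambda_{\max}$, the Cauchy–Schwarz inequality for $A(zI-A)^{-1}$ gives, for any pair $(g,p)$,
$$\langle Ag,p\rangle_z^2\le|\langle Ag,g\rangle_z|\,|Q|\le zPQ.\tag{2.11}$$
When $g^Tp=0$, the left side equals $z^2B^2$. □

Thus an exact DY step preserves $\mathcal I_z$, and damping contracts its positive part. We next show that a sign condition on $\mathcal I_z$ can replace orthogonality. A different potential proof of acceleration, for the standard start, is given in [17].

**Lemma 2.9.** *Let $0<\ell<\lambda_{\min}$ and $L>\lambda_{\max}$. Put $\kappa'=L/\ell$ and $\rho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Suppose $g_0^Tp_{-1}=0$ and $\mathcal I_z(g_0,p_{-1})\le0$ for $z=\ell,L$. Generate pairs $(g_j,p_{j-1})$ by the map of Lemma 2.8 while $g_j\neq0$. Then $\|g_j\|\le C\rho^j\|g_0\|$, where $C$ depends only on $A,\ell,L$.*

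*Proof.* Fix $z\in\{\ell,L\}$ and let $\omega=\sqrt{1-4z\mathcal I_z}\ge1$, which does not depend on $j$. Let $b_j,P_j$ belong to the pair $(g_j,p_{j-1})$ and $b_j',Q_j$ to the pair $(g_j,p_j)$. Put $a_j=\|g_j\|^2$ and $R_j=1/(p_j^TAp_j)$. By Lemma 2.8, $b_j\ge1$. Using (2.9), define
$$q_j=\frac{b_j+\omega}{2zP_j},\qquad q_j'=\frac{b_j'+\omega}{2zP_j}=q_j+\frac1{a_j}.$$

For $z=\ell$, both numbers are positive. For $z=L$, we have $q_j<0$. In that case $\langle Ag_j,p_j\rangle_L=-(1+b_j')/2$, so (2.11) gives $(1+b_j')^2\le b_j'^2-\omega^2$. Hence $b_j'<0$. Since $P_jQ_j>0$, it follows that $b_j'<-\omega$ and $q_j'>0$.

The identity $(b+\omega)(b-\omega)=4zPQ$ and (2.10) give
$$\frac1{q_j'}-\frac1{q_{j+1}}=\frac{b_j'-b_{j+1}}{2Q_j}=zR_j.$$
Put $u_j=a_jq_j(\ell)>0$ and $v_j=-a_jq_j(L)\in(0,1)$. Eliminating $R_j$ between the equations for $z=\ell$ and $z=L$ shows that $V_j=a_j(\kappa'/u_j+1/v_j)$ satisfies
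$$V_{j+1}=a_j\Big(\frac{\kappa'}{1+u_j}-\frac1{1-v_j}\Big).$$
By the Cauchy–Schwarz inequality,
$$\frac1{1+u}\le(1-\rho)^2+\frac{\rho^2}u,\qquad \frac1{1-v}\ge(1+\rho)^2-\frac{\rho^2}v.$$
Since $\kappa'(1-\rho)^2=(1+\rho)^2$, we get $V_{j+1}\le\rho^2V_j$. Finally, $a_j\le V_j$ and
$$V_0\le La_0\Big(\frac1{\lambda_{\min}-\ell}+\frac1{L-\lambda_{\max}}\Big).\qquad\square$$

**Lemma 2.10.** *Suppose Assumptions 1 and 2 hold, and consider an infinite convergent run of Algorithm 2.2. For large $k$, we have $1\le\|F_k\|\|p_k\|\le\sqrt{2h}$, $\|F_{k+1}\|\le C\|F_k\|$, and*
$$F_{k+1}=F_k+\frac{Ap_k}{p_k^TAp_k}+O(\|F_k\|^{1+\sigma}).\tag{2.12}$$
*If $\sum\theta_k=\infty$ or there are infinitely many restarts, then $\limsup_k\mathcal I_z(F_k,p_{k-1})\le0$ for each $z\ge0$ outside $[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* We have $\|p_k\|\ge1/\|F_k\|\to\infty$. So (2.1) gives $0\le c_k\le1-\theta_k/2$ for large $k$, and then $\|F_k\|^2\|p_k\|^2=1+c_k^2\tau_k^2\le2h$.

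By Assumption 2, $F_{k+1}=F_k+tAp_k+r_k$ for a scalar $t$, where $r_k=O(\|F_k\|^{1+\sigma}+\|F_{k+1}\|^{1+\sigma})$. Taking the inner product with $p_k$ determines $t$ and gives
$$F_{k+1}=G_k+\Big(I-\frac{Ap_kp_k^T}{p_k^TAp_k}\Big)r_k,\qquad G_k=F_k+\frac{Ap_k}{p_k^TAp_k}.$$
The matrix in parentheses is bounded, and
$$\|G_k\|_{A^{-1}}^2=\|F_k\|_{A^{-1}}^2-\frac1{p_k^TAp_k}\le\Big(1-\frac1{2h\kappa}\Big)\|F_k\|_{A^{-1}}^2.$$
Since $F_k\to0$, we obtain the growth bound, (2.12), and geometric decay of $\|F_k\|$.

The polynomial $\mathcal I_z$ is unchanged by $(g,p)\mapsto(g/\|F_k\|,\|F_k\|p)$. After this scaling, the pairs $(F_{k+1},p_k)$ and $(G_k,p_k)$ are bounded. Lemma 2.8 therefore gives
$$\mathcal I_z(F_{k+1},p_k)=\mathcal I_z(F_k,c_kp_{k-1})+O(\|F_k\|^\sigma)\le c_k\,\mathcal I_z(F_k,p_{k-1})+O(\|F_k\|^\sigma).$$
The errors are summable. Under either hypothesis, $\prod_{k\ge j}c_k=0$ for all large $j$. Hence the upper limit is at most every such tail of the error series. □

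**Theorem 2.11.** *Suppose Assumptions 1 and 2 hold and $\theta_k\to0$. Every convergent run of Algorithm 2.2 has the following properties.*

*(i) If $\sum\theta_k=\infty$, then $\varrho\le\exp(-\Gamma/2)$.*

*(ii) If $\mu<2\sqrt\kappa/(\kappa-1)$, then there are finitely many restarts and $\varrho\le(1+\mu^2)^{-1/2}$.*

*(iii) If both conditions hold, then $\varrho\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof.* We may assume that the run is infinite.

(i) Choose $\ell,L$ in Lemma 2.9 so that $\rho\le\exp(-\Gamma/2)$. This is possible because $\Gamma\le1/(6\sqrt\kappa)$. Fix $M$, and take a subsequence along which $\|F_{k+M}\|/\|F_k\|$ tends to its upper limit. By Lemma 2.10, we may assume that $F_{k+j}/\|F_k\|\to g_j$ for $0\le j\le M$, and that the pattern of restarts in these windows is fixed.

Suppose $g_M\ne0$. The growth bound then shows that all $g_j\ne0$, so we may also assume that $\|F_k\|p_{k+j}\to\bar p_j$. The limits satisfy (2.12) without error. They satisfy the recursion in (2.1) with $c\in\{0,1\}$, and $c=0$ only where $\|g_j\|\|\bar p_{j-1}\|\ge1/\mu$. Also $\mathcal I_z(g_1,\bar p_0)\le0$ for $z=\ell,L$.

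Lemma 2.9 applies from index $1$ up to the first restart at an index $j\ge1$. From there on the limit is an ideal run, and Theorem 2.7 applies. Thus $\|g_M\|\le C\exp(-\Gamma M/2)$ with $C$ independent of $M$. This also holds if $g_M=0$. Hence $\varrho\le C^{1/M}\exp(-\Gamma/2)$, and we let $M\to\infty$.

(ii) Put $t=(\kappa-1)/(2\sqrt\kappa)<1/\mu$. Since $F_k^Tp_{k-1}=0$, Kantorovich's angle bound gives
$$\mathcal I_0(F_k,p_{k-1})\ge\frac{F_k^TA^{-1}F_k}{\|F_k\|^2}\,\tau_k(\tau_k-t).$$
At a restart, this is at least $(1/\mu-t)/(\mu\lambda_{\max})>0$. Infinitely many restarts would therefore contradict Lemma 2.10.

After the last restart, $\tau_k<1/\mu$ and $c_k\to1$. So (2.1) gives $\|p_k\|^2\ge(c_k^2+\mu^2)\|p_{k-1}\|^2$. The claim follows from $\|F_{k+1}\|<1/(\mu\|p_k\|)$.

(iii) By (ii), late windows contain no restart. The argument of (i) then uses only Lemma 2.9 and gives $\varrho\le\rho$. Let $\kappa'\downarrow\kappa$. □

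## 3. Test problems

The following problems are solved exactly. Each mapping is a gradient and satisfies Assumptions 1 and 2.

**Problem 1** (the classical zigzag). Let $F(x)=\operatorname{diag}(1,\kappa)x$ and $F_0=(1,1)^T$. Steepest descent gives
$$F_k=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k(1,(-1)^k)^T,\qquad \tau_k=\frac{\kappa-1}{\kappa+1}.$$
If $\mu\ge(\kappa+1)/(\kappa-1)$, Algorithm 2.2 restarts at every step and produces this sequence, whatever the weights.

**Problem 2** (a symmetric loaded string). This problem uses a periodic orbit in dimension $m+1$, of the kind studied in [8]. Let $\mu\le1$, $\theta_k=0$ and $\kappa\ge1+16S^2$. Put $H=\max\{h,2\}$. By (2.4), there is an integer $m$ with $2\le m\le S\le H$ and $f_m(1/H)=mS$. Set
$$\eta=\frac{8S^2}{\kappa-1}\le\frac12,\qquad \xi=\frac1{(1+\eta)H}.$$
Then $\xi\le1/m$ and $f_m(\xi)\le(1+\eta)mS$.

For $j=0,m$, put $\pi_j=\xi/2$ and $y_j=1/\pi_j$. For $0<j<m$, put $\pi_j=(1-\xi)/(m-1)$ and $y_j=2/\pi_j$. With $r_j=y_j+y_{j+1}$, we have $\sum\pi_j=1$ and $\sum r_j=4f_m(\xi)$. Define a symmetric matrix $J$ by
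$$v^TJv=\sum_{j=0}^{m-1}\frac1{r_j}\Big(\frac{v_j}{\sqrt{\pi_j}}-\frac{v_{j+1}}{\sqrt{\pi_{j+1}}}\Big)^2.$$
The inequality $(a-b)^2/(y+y')\le a^2/y+b^2/y'$ gives $0\preceq J\preceq I$. Hence $A=J+I/(\kappa-1)$ has condition number at most $\kappa$.

Let $F(x)=Ax$ and $F_0=e_0/\sqrt{\pi_0}$, where $e_0,\dots,e_m$ is the standard basis. Since $A$ is tridiagonal, the conjugate gradient residual $F_j$ is a multiple of $e_j$. Define an increasing sequence by
$$u_0=1,\qquad u_{j+1}=u_j+\frac{r_j}{\kappa-1}\sum_{i\le j}\pi_iu_i.$$
The vector $v=(\sqrt{\pi_j}u_j)_j$ satisfies $(Av)_j=0$ for $j<m$. Therefore $v^TF_j=v^TF_0=1$, and $F_j=e_j/(\sqrt{\pi_j}u_j)$ for $j\le m$. By the symmetry of the $\pi_j$ and $r_j$,
$$\ln u_m\le\sum_{j<m}\frac{r_j(\pi_0+\dots+\pi_j)}{\kappa-1}=\frac{2f_m(\xi)}{\kappa-1}\le\frac{2(1+\eta)mS}{\kappa-1}.\tag{3.1}$$
In particular, $2\ln u_m\le\eta(1+\eta)/2\le\ln(1+\eta)$.

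For $0<j<m$, the left side of (2.3) at step $j$ is at most $j+\pi_0/\pi_j\le m-\frac12<2h$. At step $m$ it is at least $1/(\pi_mu_m^2)\ge2H\geq 2h$. So the first restart occurs at step $m$.

Reversing the coordinates preserves $A$, so each cycle is a scaled mirror image of the previous one. Thus $\varrho=u_m^{-1/m}$, and (3.1) gives $-\ln\varrho\le2S(1+\eta)/(\kappa-1)$.

**Problem 3** (a radial mapping). This problem leads the method into the constant-angle orbit of Powell [13]. Fix $\mu$, $\gamma$, summable weights, and numbers $0<t'<t<1/\mu$. With $s=\gamma/4$, consider on $\mathbb R^2$
$$F(x)=\psi(\|x\|)\,x+\big(\max\{x^{(1)}-s,0\},\,0\big)^T,\qquad x_0=s(2,b)^T,$$
where $0<b<\min\{1,t\}$.

First let $\psi\equiv1$. Then $F_0=s(3,b)^T$, and $x_1$ is the point of the search line nearest the origin. We have $\|x_1\|=sb/\sqrt{9+b^2}<s$ and $\tau_1=b/(9+b^2)<t$. Inside the disc of radius $s$ the mapping is radial, so for $k\ge1$
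$$\|x_{k+1}\|=\|x_k\|\sin\varphi_k,\qquad \tau_{k+1}=\frac{\psi(\|x_{k+1}\|)}{\psi(\|x_k\|)}\,c_k\tau_k.\tag{3.2}$$
All residuals have norm at most $\gamma$. By induction there is no restart, $c_k>0$, $1-\theta_k\le c_k\le1$, and $0<\tau_k<t$.

Choose $j\ge1$ with $\prod_{k\ge j}(1-\theta_k)>t'/t$. Put $\Psi=t/\tau_j$ and $r_*=\|x_j\|$. Now redefine $\psi$ on $[0,r_*]$. Let $r\psi(r)=\Psi r$ for $r\le r_*/(2\Psi)$, and continue $r\psi(r)$ linearly to the value $r_*$ at $r=r_*$. Then $r\psi(r)$ is piecewise linear with positive slopes, and $1\le\psi\le\Psi$. Both assumptions hold, with $A=\Psi I$.

The iterates up to $x_j$ are unchanged, and the bounds on $c_k$ persist. For $k\ge j$, (3.2) gives
$$\tau_k=\tau_j\,\psi(\|x_k\|)\prod_{i=j}^{k-1}c_i\le t.$$
So there is no restart and $x_k\to0$. Eventually $\psi(\|x_k\|)=\Psi$ and $\tan\varphi_k\ge t'$. Hence $\varrho\ge t'/\sqrt{1+t'^2}$, which tends to $(1+\mu^2)^{-1/2}$ as $t'\to1/\mu$.

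**Theorem 3.1.** *Let $\varrho_{\rm lin}(\kappa,\mu)$ be the supremum of $\varrho$ for Algorithm 2.2 with $\theta_k=0$, over all initial points and all symmetric positive definite linear systems, of any dimension, with condition number at most $\kappa$.*

*(i) If $\mu\ge(\kappa+1)/(\kappa-1)$, then $\varrho_{\rm lin}=(\kappa-1)/(\kappa+1)$. If $\mu\le1$ and $\kappa\ge1+16S^2$, then*
$$\frac{2S}{\kappa+24S\sqrt\kappa}\le-\ln\varrho_{\rm lin}\le\frac{2S}{\kappa-1}\Big(1+\frac{8S^2}{\kappa-1}\Big).$$
*Consequently, for every $\mu>0$,*
$$\lim_{\kappa\to\infty}\frac{\ln\varrho_{\rm lin}(\kappa,\mu)}{\ln\frac{\kappa-1}{\kappa+1}}=S(\mu).$$

*(ii) Fix $\mu<2\sqrt\kappa/(\kappa-1)$, $\gamma>0$ and any summable weights. The supremum of $\varrho$ over convergent runs under Assumptions 1 and 2 equals $(1+\mu^2)^{-1/2}$, which exceeds $(\kappa-1)/(\kappa+1)$.*

*Proof.* Part (i) combines Kantorovich's bound and Theorem 2.7 with Problems 1 and 2. Part (ii) combines Theorem 2.11(ii) with Problem 3. Its last inequality is equivalent to the condition on $\mu$. □

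## 4. Application to the choice of parameters

Table 1 lists some values of the limiting worst-case speed-up.

**Table 1.** Values of $S(\mu)$.

| $\mu$ | 1.9 | 1.1 | 1 | 0.6 | 1/3 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|---|
| $S(\mu)$ | 1 | 1 | 2 | 2 | 3.125 | 12.46 | 139.46 |

The values used in [1] are $\mu=1.9$ and $\mu=1.1$. On Problem 1, the conjugate term is then never used once $\kappa\ge29/9$ and $\kappa\ge21$, respectively. This remains true if the spectral factor is restored, because it only rescales the steepest descent direction.

The two weight sequences of [1] lie on opposite sides of the divergence criterion. For example, take $\kappa=10^4$ and $\mu=0.01$. With $\theta_k=1/(k+1)$, every convergent run under Assumptions 1 and 2 has $\varrho\le99/101\approx0.9802$. With $\theta_k=1/(k+1)^2$, the worst-case factor is about $0.99995$. For steepest descent it is about $0.9998$.

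The modified CD term vanishes to second order at the solution. The improvement comes from the factor $1-\theta_k$ on the DY term, which removes the inherited positive part of $\mathcal I_z$.

## 5. Conclusions

Under an exact line search, each safeguard in the direction of [1] has a sharp threshold. On ill-conditioned symmetric positive definite linear systems, the switched DY method gains a constant factor over steepest descent in the worst case exactly when $\mu\le1$, and that factor is $S(\mu)$. For convergent nonlinear runs under Assumptions 1 and 2, with $\mu<2\sqrt\kappa/(\kappa-1)$, vanishing weights guarantee the classical conjugate gradient factor exactly when their sum diverges.

For $\mu\le1$, we have not shown that the bounds of Theorem 2.11(i) and (iii) are attained by a prescribed sequence such as $1/(k+1)$. Extensions to inexact line searches and nonsymmetric Jacobians are also left open.

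## References

1. S. Aji, P. Kumam, A. M. Awwal, M. M. Yahaya, K. Sitthithakerngkiet, An efficient DY-type spectral conjugate gradient method for system of nonlinear monotone equations with application in signal recovery, *AIMS Math.*, **6** (2021), 8078–8106.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, 1998, 355–369.
3. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.
4. D. F. Shanno, Globally convergent conjugate gradient algorithms, *Math. Program.*, **33** (1985), 61–67.
5. R. Chan–Renous-Legoubin, C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.*, **10** (2022), 100044.
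6. E. de Klerk, F. Glineur, A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.*, **11** (2017), 1185–1199.
7. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
8. G. E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, *Numer. Math.*, **11** (1968), 57–76.
9. M. J. Colbrook, G. Stepaniants, A. Townsend, A proof of the Forsythe conjecture for the two-step restarted conjugate gradient method, arXiv:2608.02852.
10. A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.
11. H. P. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, **16** (1972), 431–433.
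12. M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.
13. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
14. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
15. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., Springer, 2006.
16. J. Moser, Geometry of quadrics and spectral theory, In: *The Chern Symposium 1979*, Springer, 1980, 147–188.
17. S. Karimi, S. A. Vavasis, A unified convergence bound for conjugate gradient and accelerated gradient, arXiv:1605.00320.
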